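# Cancellation of the system noise and minimax rates for multiwavelet identification of nonlinearities in Hammerstein systems with i.i.d. inputs

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A Hammerstein system with a bounded, nonconstant nonlinearity of Hölder smoothness $s$ and an unknown summable impulse response is driven by an i.i.d. input with a bounded continuous density. Given $s$ and two prior bounds, the proposed algorithm recovers the nonlinearity, up to an additive constant, from $N$ measurements in $\mathcal O(N\log^2N)$ operations. If the external noise has variance at most $\sigma^2$ and the impulse response beyond lag $L$ has Euclidean norm at most $L^{-a}$, the mean absolute error is of order $[(\sigma^2+N^{-2\min\{a,s\}})/N]^{s/(2s+1)}$ wherever the density is bounded away from zero. Neither $\sigma$ nor $a$ has to be known. A matching lower bound is proved for white Gaussian noise with $0\le\sigma\le1$. For exact measurements and $a\ge s$ the rate is $N^{-s}$, whereas the known wavelet algorithms guarantee at best $N^{-s/(2s+1)}$.**

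## I. INTRODUCTION AND PRELIMINARIES

Nonparametric algorithms for Hammerstein systems commonly treat the output as a static regression with two disturbances: (*i*) the external noise and (*ii*) the *system noise*, that is, the response to past inputs. The wavelet algorithms of [1], [2] and the estimates of [3], [4] are of this kind. Order statistics and nearest neighbor estimates free the rate from the smoothness of the input density. Still, for a nonlinearity of smoothness $s$ these error bounds are no better than $N^{-s/(2s+1)}$, even if the output is measured exactly. Linton and Mammen [5] exploit the dynamic structure in a related model with parametrized filters, and the gain there is in the asymptotic variance.

More is known for *static* systems. Exact observations at random points are studied in [6], [7]. For samples on a grid with Gaussian noise of variance $\sigma^2$, DeVore *et al.* [8] obtain the minimax rate $N^{-s}+(\sigma^2/N)^{s/(2s+1)}$.

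In this paper we find the corresponding rate for Hammerstein systems with unknown nonparametric dynamics. The system noise can be cancelled, in nearly linear time, down to a level set by the tail of the impulse response, and for polynomial tails this level cannot be lowered. This improves the main result of Śliwiński and Hasiewicz [1, Proposition 2]. To our knowledge, both the upper bound and the part of the lower bound due to the dynamics are new.

Several ingredients are borrowed. Alternating between the two subsystems goes back to [9], and the use of fresh data in each iteration is familiar from, *e.g.*, [10]. Doubling the sample and the model together, so as to avoid logarithmic losses, follows Krieg [11]. We also use the empirical transfer function estimate [12], Alpert's multiwavelet spaces [13], and local least squares fits on dyadic cells, *cf.* [8], [14]. The lower bound uses Golay pairs [15] and a version of the golfing scheme of Gross [16].

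**Hammerstein system.** The data are $(x_k,y_k)$, $k=1,\dots,N$, where
$$y_k=\sum_{i=0}^\infty\lambda_i m(x_{k-i})+z_k. \tag{1}$$
Fix $s>0$, $A\ge1$ and $B=2^M$, with an integer $M\ge0$, and put $p=\lceil s\rceil$. A *cell* of level $j\ge M$ is an interval $[i2^{-j},(i+1)2^{-j})\subset[-B,B)$, $i\in\mathbb Z$. We assume the following.

1. The inputs $x_k$, $k\in\mathbb Z$, are i.i.d. with a density $f\le B$.
2. $|m|\le A$, $\operatorname{var}m(x_1)\ge A^{-2}$, and $|m^{(p-1)}(x)-m^{(p-1)}(x')|\le B|x-x'|^{s-p+1}$.
3. $\lambda_0=1$ and $\sum_i|\lambda_i|\le A$.
4. The noise $\{z_k\}$ is independent of the input, has zero mean, and $Ez_k^2\le\sigma^2$. Its correlation is arbitrary.
5. The union $J$ of those cells of level $M$ on which $f\ge1/B$ satisfies $P(x_1\notin J)\le\alpha$, where $\alpha=\alpha(A,s)>0$ is given in (5) below.

Only $s$, $A$ and $B$ are known. Equation (1) can be written as $y_k=\mu(x_k)+\xi_k+z_k$, where
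$$\mu(x)=m(x)+Em(x_1)\sum_{i\ge1}\lambda_i,\qquad \xi_k=\sum_{i\ge1}\lambda_iu_{k-i},\qquad u_k=m(x_k)-Em(x_1).$$

*Remark 1:* Every system admitted in [1] for which $\mu(x_1)$ is not almost surely constant satisfies these assumptions, with $s$ the Hölder exponent of $m$. Indeed, $\lambda_0\ne0$ can be absorbed into $m$. One then chooses $A$, and afterwards $B$. For continuous $f$, each point with $f(x)>0$ belongs to $J$ for all large $B$. Hence $P(x_1\notin J)\to0$, while $\alpha$ does not depend on $B$.

**The reference algorithm.** The estimate $\bar\mu_K^H$ of [1] is a quotient of two empirical wavelet expansions in which the wavelets are interpolated from a dyadic grid. It costs $\mathcal O(N)$ operations. Proposition 2 of [1] states that, for suitable scales $K,H$ and $f(x)>0$,
$$\bar\mu_K^H(x)=\mu(x)+\mathcal O\big(N^{-\gamma/(2\gamma+1)}\big)\quad\text{in probability}. \tag{2}$$
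Here $\gamma$ is the least of $s$, the Hölder exponent of $f$, and the number of vanishing moments. The bound does not improve as $\sigma\to0$, since $\xi_k$ remains in the data.

## II. THE COMPUTATIONAL ALGORITHM

We take $N$ to be a power of two, which discards at most half of the data. A *block* is a set of consecutive time indices, and a bar denotes the average over the block in use. We write $(\ell*u)_k=\sum_{i\ge1}\ell_iu_{k-i}$.

**Construction.** For a cell $I$ of length $h=2^{-j}$, let $\phi_I$ be the vector of the first $p$ Legendre polynomials on $I$, extended by zero and scaled so that $h^{-1}\int\phi_I\phi_I^\top=\mathrm{Id}$. These are multiwavelet scaling functions in closed form, so no interpolation scale is needed. The first entry of $\phi_I$ is the indicator of $I$, and $|\phi_I|\le p$ in the Euclidean norm.

Given pairs $(x_k,v_k)$ on a block $\mathcal B$ of length $n$, put
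$$G_I=\frac1{nh}\sum_{k\in\mathcal B}\phi_I(x_k)\phi_I(x_k)^\top. \tag{3}$$
The cell is *accepted* if all eigenvalues of $G_I$ lie in $[1/(2B),2B]$, and *rejected* otherwise. For $x$ in an accepted cell $I$, the *local fit* is
$$\hat g_j(x)=\phi_I(x)^\top G_I^{-1}\frac1{nh}\sum_{k\in\mathcal B}\phi_I(x_k)(v_k-\bar v). \tag{4}$$
Elsewhere $\hat g_j(x)=0$. The algorithm uses the constants
$$\theta=4^{-s},\qquad \eta=\frac{\theta^2}{64A^3},\qquad \alpha=\Big(\frac{\theta\eta}{48A^2}\Big)^2, \tag{5}$$
as well as $B_*=5p^2B^3$ and $\Gamma=2AB^s+(1+2^s)B_*$. Finally, $\varepsilon$ is the largest power of two not exceeding $\alpha$, and $\kappa=\kappa(A,B,s)$ is a large power of two, fixed in Lemma 4.

**Calculations.** The first phase removes the system noise. Start with $v_k=y_k$ and the filter $\ell=0$. For each power of two $n$ with $\sqrt N\le n\le N/16$, in increasing order, put $L=\varepsilon n$ and perform the following *stage*.

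1) *Inner signal.* Compute the local fit on the block $(4n,5n]$ at the level with $2^{-j}=\kappa/n$. For $5n<k\le N$ set
$$\hat u_k=\begin{cases}\hat g_j(x_k)&\text{if }x_k\text{ lies in an accepted cell},\\ v_k-\bar v&\text{otherwise.}\end{cases} \tag{6}$$

2) *Dynamics.* On the block $(6n,7n]$ form $r_k=y_k-\hat u_k-(\ell*\hat u)_k$. For $\omega=2\pi l/n$, $l=0,\dots,n-1$, let $R(\omega)=n^{-1/2}\sum_kr_ke^{-\jmath k\omega}$, where $\jmath^2=-1$. Let $\hat U(\omega)$ be the same transform of $\hat u$. Put
$$\hat\Delta(\omega)=\begin{cases}R(\omega)/\hat U(\omega)&\text{if }\omega\ne0\text{ and }|\hat U(\omega)|\ge\eta,\\0&\text{otherwise,}\end{cases}\qquad \hat\delta_i=\frac1n\sum_\omega\hat\Delta(\omega)e^{\jmath i\omega}. \tag{7}$$
Let $\ell'$ be the Euclidean projection of $(\ell_i+\hat\delta_i)_{i=1}^L$ onto the ball $\{t\in\mathbb R^L:\sum_i|t_i|\le A\}$.

3) *Cancellation.* Set $v'_k=y_k-(\ell'*\hat u)_k$ for $8n<k\le N$, and replace $(v,\ell)$ by $(v',\ell')$.

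The second phase computes the local fits of the final sequence $v$ on the block $(N/2,N]$, at all levels $j=M,\dots,K$, where $K=\log_2N$. With $\hat g_{M-1}=0$, the estimate is
$$\hat\mu(x)=\bar y+\sum_{j=M}^K\operatorname{clip}_j\big(\hat g_j(x)-\hat g_{j-1}(x)\big), \tag{8}$$
where $\operatorname{clip}_j$ is the projection onto $[-\Gamma2^{-js},\Gamma2^{-js}]$. Clipping the details replaces the choice of a smoothing scale, which would require knowing how much noise is left.

**Convergence rate.** The memory of the system enters through
$$\tau(L)=\Big(\sum_{i>L}\lambda_i^2\Big)^{1/2},\qquad \tau_N=\max_{1\le L\le N}(L/N)^s\,\tau(L).$$
Note that $\tau_N\to0$ for every summable impulse response.

*Proposition 1:* Under Assumptions 1–5 there are $C$ and $N_0$, depending only on $s,A,B$, such that for $N\ge N_0$ and every $x\in J$,
$$E\big|\hat\mu(x)-\mu(x)-\bar\xi-\bar z\big|\le C\rho_N,\qquad \rho_N=\Big(\frac{\sigma^2+\tau_N^2}{N}\Big)^{\frac s{2s+1}}+N^{-s}. \tag{9}$$
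The averages are taken over $(N/2,N]$ and do not depend on $x$. In particular, for all $x,x'\in J$,
$$E\big|[\hat\mu(x)-\hat\mu(x')]-[m(x)-m(x')]\big|\le2C\rho_N. \tag{10}$$

*Proof:* See Appendix. ∎

If $\tau(L)\le L^{-a}$ for all $L\ge1$, then $\tau_N\le N^{-\min\{a,s\}}$, and so $\rho_N\le2\rho_N(a,\sigma)$, where
$$\rho_N(a,\sigma)=\Big(\frac{\sigma^2+N^{-2\min\{a,s\}}}{N}\Big)^{\frac s{2s+1}}. \tag{11}$$
This rate cannot be improved, even by an estimate that knows $f$, $\lambda$ and $\sigma$.

*Proposition 2:* Let $a>0$, let $f$ satisfy Assumptions 1 and 5, and let $x\ne x'$ belong to $J$. Suppose that some function $m_0$ satisfies Assumption 2 with constants $A'<A$, $B'<B$, and is continuously differentiable and nonconstant on a subinterval of $J$. Let the noise be white Gaussian with variance $\sigma^2\in[0,1]$. Then, for all large $N$,
$$\sup_\lambda\ \inf_{\hat d}\ \sup_m\ E\big|\hat d-[m(x)-m(x')]\big|\ge c\,\rho_N(a,\sigma), \tag{12}$$
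with $c>0$ independent of $N$ and $\sigma$. Here $\lambda$ satisfies Assumption 3 and $\tau(L)\le L^{-a}$ for $L\geq1$, $m$ satisfies Assumption 2, and $\hat d$ is any function of the data. If $a>1/2$, the bound remains true under the further restriction $|\lambda_i|\le i^{-a-1/2}$, $i\ge1$.

*Proof:* See Appendix. ∎

The condition on $m_0$ excludes degenerate classes. It holds, for example, for the uniform density on $[0,1)$, $m_0=\sin$, $A\ge6$ and $B\ge4$.

*Remark 2:* Since $E\bar\xi^2\le2A^4/N$, for noise with summable covariances (9) gives $E|\hat\mu(x)-\mu(x)|=\mathcal O(\rho_N+N^{-1/2})$. The last term concerns only the additive constant in $\mu$, and it is unavoidable when $f$ is unknown. To see this, take $\lambda=(1,1,0,\dots)$, $m=\sin$, and the densities $1$ and $1+N^{-1/2}(x-1/2)$ on $[0,1)$. The two functions $\mu$ differ by a constant of order $N^{-1/2}$, while the Kullback–Leibler divergence of the data is at most $1/6$.

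**Computational complexity.** There are $\mathcal O(\log N)$ stages. In each, the local fit costs $\mathcal O(N)$ operations. The convolutions and transforms (by FFT) and the projection (by sorting) cost $\mathcal O(N\log N)$. The first phase therefore needs $\mathcal O(N\log^2N)$ operations.

In the second phase, the sums in (3)–(4) are accumulated at level $K$ and passed to coarser levels by the two-scale relation for $\phi_I$. This costs $\mathcal O(N)$ operations. Each value of (8) then costs $\mathcal O(\log N)$.

*Remark 3:* If the first phase is omitted, the cost is $\mathcal O(N)$, as in [1]. Inequality (20) below, with $\chi=1$ and $W\le A^2+\sigma$, then gives (9) with $[(1+\sigma^2)/N]^{s/(2s+1)}$ in place of $\rho_N$. The factor $\log^2N$ is thus spent only on cancelling the system noise.

## III. EXAMPLES

The table gives the order of the error in (10) for $s=2$. In every row, the reference bound (2) is at best $N^{-2/5}$, and that requires a density of smoothness two.

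| Impulse response | Noise variance | Error |
|---|---|---|
| any summable | fixed $\sigma^2>0$ | $(\sigma^2/N)^{2/5}$ |
| $\lambda_i=\mathcal O(i^{-2})$ | $1/N$ | $N^{-4/5}$ |
| $\lambda_i=\mathcal O(i^{-2})$ | $0$ | $N^{-8/5}$ |
| any stable rational filter | $0$ | $N^{-2}$ |

More generally, for exact measurements and $|\lambda_i|\le i^{-b}$, $b>1$, Propositions 1 and 2 give the minimax rate $N^{-\min\{s,\,2bs/(2s+1)\}}$. Within this scale, the unknown dynamics cost nothing in order exactly when $b\ge s+1/2$.

## IV. FINAL REMARKS

For a fixed positive noise level, the exponent $s/(2s+1)$ is classical [17] and cannot be improved. The exponent improves when the noise is absent or decreases with $N$, and then the optimal rate depends on the dynamics.

The bounds $A$ and $B$ can be dispensed with at an arbitrarily small loss. Suppose, as in [1], that the input has finite variance and $f$ is Hölder with some exponent $\nu\le1$. Then $f=\mathcal O(B^{-\nu})$ on $[-B,B)\setminus J$, and splitting at $|x|=B^{\nu/2}$ gives $P(x_1\notin J)=\mathcal O(B^{-\nu/2})$. Given any sequence $c_N\to\infty$, let $B$ and $A$ tend to infinity so slowly that $\alpha\ge1/\log B$, $C\le c_N$ and $N_0\le N$ for large $N$. The resulting algorithm needs only $s$. It satisfies (9) with $\mathcal O(c_N\rho_N)$ for every system of Remark 1, at every point with $f(x)>0$.

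The constants in (5) were chosen to simplify the proof and are very conservative. We have not run simulations and make no claim about small samples.

## APPENDIX – PROOFS OF THE PROPOSITIONS

Until the proof of Proposition 2, $C$ and $c$ are positive constants depending only on $s,A,B$, and $N\ge N_0$. Let $\mathcal F_k$ be generated by the whole noise sequence and the inputs $x_i$, $i\le k$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(E|X|^2)^{1/2}$. The relation $X_k\doteq Y_k$ means that the difference, possibly random, does not depend on $k$.

For a random sequence put
$$[X]_n^2=\max_{\mathcal B}\frac1n\sum_{k\in\mathcal B}EX_k^2,$$
the maximum being over the blocks of length $n$ on which $X$ is defined. If a random filter $\ell$ is supported on $\{1,\dots,n\}$ and $\sum|\ell_i|\le A$, then
$$[X]_{2n}\le[X]_n,\qquad[\ell*X]_n\le2A[X]_n. \tag{13}$$
The second bound is Young's inequality, applied to each realization on two blocks. It needs no independence.

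**Errors of the local fit.**

*Lemma 3:* Let $v_k\doteq u_k+w_k$ on a block $(k_0,k_0+n]$, where $w_k$ is $\mathcal F_{k-1}$-measurable. Let $\chi$ be an $\mathcal F_{k_0}$-measurable indicator with $[\chi w]_n\le W$. For a cell $I$ of length $h=2^{-j}$ put
$$S_I=\frac1{nh}\sum_k\big(\phi_I(x_k)-E\phi_I(x_1)\big),\qquad T_I=\frac1{nh}\sum_k\big(\phi_I(x_k)-E\phi_I(x_1)\big)w_k.$$

(a) $\|S_I\|^2\le pB/(nh)$, $\|\chi T_I\|^2\le pBW^2/(nh)$, and $\|\chi\bar w\|\le W$.

(b) If $I$ is accepted, then $|S_I|\le3pB$ and, for $x\in I$,
$$\hat g_j(x)=m(x)-\bar m+\operatorname{bias}_j(x)+\operatorname{err}_j(x),$$
where $\bar m$ is the block average of $m(x_k)$ and
$$|\operatorname{bias}_j(x)|\le B_*h^s,\qquad|\operatorname{err}_j(x)|\le2pB\big(|T_I|+|\bar w||S_I|\big).$$

(c) A cell $I\subset J$ is rejected with probability at most $Ce^{-cnh}$, where $C,c$ depend only on $s,B$.

*Proof:* (a) The summands of $S_I$ and $\chi T_I$ are martingale differences, and $E|\phi_I(x_1)|^2\le pBh$. The last bound is Jensen's inequality.

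(b) The first diagonal entry of $G_I$ shows that an accepted cell contains at most $2Bnh$ inputs. Hence $(nh)^{-1}\sum_k|\phi_I(x_k)|\le2pB$. Since $|E\phi_I(x_1)|\le pBh$, this bounds $S_I$.

Next, $v_k-\bar v=(m(x_k)-\bar m)+(w_k-\bar w)$. The linear map applied to this sequence in (4) reproduces polynomials of degree less than $p$. By Taylor's formula, $m-\bar m$ is within $Bh^s$ of such a polynomial on $I$. The first part is therefore fitted with error at most $Bh^s(1+2pB\cdot2pB)\le B_*h^s$. Since $\sum_k(w_k-\bar w)=0$, the fit of the second part equals $\phi_I(x)^\top G_I^{-1}(T_I-\bar wS_I)$.

(c) The eigenvalues of $EG_I$ lie in $[1/B,B]$. Each entry of $G_I$ is an average of $n$ i.i.d. variables bounded by $p^2/h$, with variance at most $p^4B/h$. By Bernstein's inequality, all entries are within $1/(2pB)$ of their means except with probability $Ce^{-cnh}$. In that case $I$ is accepted. ∎

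**One stage of the first phase.** By construction, $v_k$ and $\hat u_k$ are $\mathcal F_k$-measurable. We maintain the following property at the start of stage $n$:

> The filter $\ell$ and an auxiliary indicator $\chi$ are $\mathcal F_{4n}$-measurable, and $v_k\doteq u_k+w_k$ for $4n<k\le N$, where $w_k$ is $\mathcal F_{k-1}$-measurable.

The errors at that moment are
$$W=[\chi w]_n,\qquad D=\big\|\chi\,(\lambda_i-\ell_i)_{i\ge1}\big\|.$$
Initially $\chi=1$, $w_k=\xi_k+z_k$, and $W+D\le2A^2+\sigma$.

Let $e_k=\hat u_k-(m(x_k)-\bar m)$, $k>5n$, be the error of Step 1. It is $\mathcal F_k$-measurable, and $\hat u_k\doteq u_k+e_k$.

*Lemma 4:* If $\kappa=\kappa(A,B,s)$ is large enough, there is an $\mathcal F_{5n}$-measurable indicator $\chi'\le\chi$ with $P(\chi'\ne\chi)\le e^{-cn}$ and
$$V:=[\chi'e]_n\le4\sqrt\alpha\,W+Cn^{-s}. \tag{14}$$

*Proof:* Consider the cells of length $h=\kappa/n$, and let $P_I=P(x_1\in I)\le Bh$. Put $q_I=|S_I|^2$ if $I$ is accepted, $q_I=1$ if $I\subset J$ is rejected, and $q_I=0$ otherwise. Let $Q=\sum_IP_Iq_I$. By Lemma 3, $0\le q_I\le9p^2B^2$ and $EQ\le C_0/\kappa$, with $C_0=C_0(s,B)$.

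Changing one input of the block affects at most two cells, so it changes $Q$ by at most $d_0=18p^2B^3\kappa/n$. The bounded differences inequality [18], $P(Q>EQ+t)\le\exp(-2t^2/(nd_0^2))$, gives $P(Q>2C_0/\kappa)\le e^{-cn}$. Set $\chi'=\chi\,\mathbf 1\{Q\le2C_0/\kappa\}$.

For $k>5n$, condition on $\mathcal F_{k-1}$ and integrate over $x_k$. The second case of (6) has conditional probability at most $\alpha+Q$. In that case $e_k=w_k-\bar w$, which is $\mathcal F_{k-1}$-measurable. Using Lemma 3(b) in the first case, we obtain
$$E(\chi'e_k^2\mid\mathcal F_{k-1})\le3B_*^2h^{2s}+12p^2B^2\chi\Big(\sum_IP_I|T_I|^2+\frac{2C_0}\kappa\bar w^2\Big)+\Big(\alpha+\frac{2C_0}\kappa\Big)\chi(w_k-\bar w)^2.$$
Take expectations and average over a block. Lemma 3(a) gives
$$V^2\le3B_*^2(\kappa/n)^{2s}+(4\alpha+C_1/\kappa)W^2,\qquad C_1=C_1(s,B).$$
It suffices to fix $\kappa\ge C_1/(12\alpha)$. ∎

Let $\delta=(\lambda_i-\ell_i)_{i=1}^L$ and $\delta'=(\lambda_i-\ell'_i)_{i=1}^L$. Let $t_k=\sum_{i>L}\lambda_iu_{k-i}$, so that $\|t_k\|\le A\tau(L)$.

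*Lemma 5:* The filter computed in Step 2 satisfies
$$\|\chi'\delta'\|\le\frac\theta{2A}D+\frac{\sigma+A\tau(L)+5AV}\eta. \tag{15}$$

*Proof:* On $(6n,7n]$ we have
$$r_k\doteq(\delta*u)_k+t_k+z_k-e_k-(\ell*e)_k.$$
The difference between $\delta*u$ and the circular convolution on this block is
$$o_k=\sum_{i=k-6n}^L\delta_i(u_{k-i}-u_{k-i+n}).$$
It vanishes for $k>6n+L$. The inputs in this sum have distinct indices greater than $5n$, so $E(o_k^2\mid\mathcal F_{5n})\le2A^2|\delta|^2$. Hence $[\chi'o]_n\le\sqrt{2\varepsilon}\,AD$.

Let $U$, $\mathcal E$ and $Z$ be the transforms, as in Step 2, of $u$, $e$ and $o+t+z-e-\ell*e$. Put $\Delta(\omega)=\sum_i\delta_ie^{-\jmath i\omega}$. Then
$$|\Delta(\omega)|\le2A,\qquad\frac1n\sum_\omega|\Delta(\omega)|^2=|\delta|^2,\qquad\frac1n|\Delta(0)|^2\le\varepsilon|\delta|^2.$$

For $\omega\ne0$ constant sequences have zero transform, so $R=\Delta U+Z$ and $\hat U=U+\mathcal E$. If $|\hat U|\ge\eta$, then $\hat\Delta-\Delta=(Z-\Delta\mathcal E)/\hat U$. If $|\hat U|<\eta$, then $\hat\Delta=0$, and either $|U|<2\eta$ or $|\mathcal E|>\eta$. At every frequency, therefore,
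$$|\hat\Delta-\Delta|\le|\Delta|\,\mathbf 1\{\omega=0\}+|\Delta|\,\mathbf 1\{|U|<2\eta\}+\frac{|Z|+2A|\mathcal E|}\eta. \tag{16}$$

The real part of $U(\omega)$ is a sum of independent centered variables bounded by $2A/\sqrt n$. Its variance $\varsigma^2$ is at least $1/(2A^2)$, because $\sum_k\cos^2k\omega\ge n/2$. By the Berry–Esseen theorem, its distribution function is within $2A/(\varsigma\sqrt n)$ of the normal one with the same variance. Thus, for $N\ge N_0$,
$$P(|U(\omega)|<2\eta)\le3A\eta+6A^2n^{-1/2}\le4A\eta.$$
Moreover, $U(\omega)$ is independent of $\chi'\delta$, which is $\mathcal F_{5n}$-measurable.

The ball in Step 2 is convex and contains $(\lambda_i)_{i=1}^L$. Hence $|\delta'|^2\le n^{-1}\sum_\omega|\hat\Delta-\Delta|^2$. Multiply (16) by $\chi'$ and apply Minkowski's inequality, Parseval's identity and (13). This gives
$$\|\chi'\delta'\|\le\Big(\sqrt\varepsilon+2\sqrt{A\eta}+\frac{\sqrt{2\varepsilon}A}\eta\Big)D+\frac{\sigma+A\tau(L)+(1+4A)V}\eta.$$
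By (5), $2\sqrt{A\eta}=\theta/(4A)$. The other two terms in the bracket add up to at most $3A\sqrt\alpha/\eta=\theta/(16A)$. ∎

**Proof of Proposition 1.** Step 3 gives $v'_k\doteq u_k+w'_k$ for $k>8n$, where
$$w'_k=(\delta'*u)_k+t_k+z_k-(\ell'*e)_k.$$
Since $\ell'$ is $\mathcal F_{7n}$-measurable, $w'_k$ is $\mathcal F_{k-1}$-measurable. The required property therefore holds at stage $2n$, with the indicator $\chi'$.

The inputs in $(\delta'*u)_k$ have indices greater than $7n$, so they are independent of $\chi'\delta'$. By (13), the new errors satisfy
$$W'\le A\|\chi'\delta'\|+A\tau(L)+\sigma+2AV,\qquad D'\le\|\chi'\delta'\|+\tau(L).$$
Inserting (15), we get
$$W'+D'\le\theta D+12A^2V/\eta+C(\sigma+\tau(L)).$$
Since $48A^2\sqrt\alpha/\eta=\theta$, (14) now yields the contraction
$$W'+D'\le\theta(W+D)+C\big(\sigma+\tau(\varepsilon n)+n^{-s}\big). \tag{17}$$

From here on, $\chi$, $w$ and $W$ refer to the end of the first phase. There are at least $\frac12\log_2N-4$ stages, and $\theta=4^{-s}$. Also $\tau(\varepsilon n)\le(N/(\varepsilon n))^s\tau_N$. Iterating (17), with the sum taken over the stages, gives
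$$W\le CN^{-s}(1+\sigma)+C\sum_n\Big(\frac nN\Big)^{2s}\Big[\sigma+\Big(\frac Nn\Big)^s(\tau_N+N^{-s})\Big]\le C(\sigma+\tau_N+N^{-s}). \tag{18}$$
By Lemma 4,
$$P(\chi=0)\le\sum_{n\ge\sqrt N}e^{-cn}\le CN^{-s}. \tag{19}$$

We now apply Lemma 3 on $(N/2,N]$, where $[\chi w]_{N/2}\le W$ by (13). Fix $x\in J$. All cells containing $x$ lie in $J$. Put $g_j=m(x)-\bar m+\operatorname{bias}_j(x)$ if the one of level $j$ is accepted, and $g_j=m(x)-\bar m$ otherwise. Level $M-1$ counts as accepted, with $g_{M-1}=\operatorname{err}_{M-1}=0$. By the choice of $\Gamma$, $|g_j-g_{j-1}|\le\Gamma2^{-js}$. Consequently
$$X_j=\big|\operatorname{clip}_j(\hat g_j(x)-\hat g_{j-1}(x))-(g_j-g_{j-1})\big|$$
never exceeds $2\Gamma2^{-js}$. When both cells are accepted, it also does not exceed $|\operatorname{err}_j(x)|+|\operatorname{err}_{j-1}(x)|$. Lemma 3, with the Cauchy–Schwarz inequality for $\chi|\bar w||S_I|$, gives
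$$E\chi X_j\le C\min\big\{2^{-js},\,W\sqrt{2^j/N}\big\}+C2^{-js}e^{-cN2^{-j}}.$$

Averaging the system equation shows that $\mu(x)+\bar\xi+\bar z=\bar y+m(x)-\bar m$. Hence the error in (9) is at most $\sum_jX_j+B_*N^{-s}$, and this is always bounded by a constant. The minima form two geometric series, which meet at $2^{-j}\asymp(W^2/N)^{1/(2s+1)}$. The exponential terms add up to at most $CN^{-s}\sum_{i\ge0}2^{is}e^{-c2^i}$. Therefore
$$E|\hat\mu(x)-\mu(x)-\bar\xi-\bar z|\le C\Big[(W^2/N)^{\frac s{2s+1}}+N^{-s}+P(\chi=0)\Big]. \tag{20}$$
Together with (18) and (19), this proves (9), and (10) follows. ∎

**Proof of Proposition 2.** Constants may now depend on all the fixed objects in the statement, but not on $N$, $\sigma$ or the width $h$ below.

*Two hypotheses.* Choose a closed interval $I_0\subset J$ of positive length, not containing $x$, on which $m_0'$ is continuous and does not vanish. Choose a smooth function $\psi$ with $\psi(0)=1$, supported so close to zero that
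$$g(t)=c_0h^s\psi\big((t-x)/h\big)$$
vanishes on $I_0\cup\{x'\}$ for all $0<h\le1$. For a small fixed $c_0$, the function $m_1=m_0+g$ satisfies Assumption 2 for all such $h$. Also $Eg^2(x_1)\le Ch^{2s+1}$.

Let $\mathrm{TV}$ be the total variation distance between the laws of the data under $m_0$ and $m_1$. The two risks of any estimate add up to at least $g(x)(1-\mathrm{TV})$. Thus $\mathrm{TV}\le1/2$ implies the lower bound $c_0h^s/4$.

For the static system $\lambda=(1,0,\dots)$ the argument is standard, *cf.* [17]. The data coincide unless an input falls in the support of $g$, so $\mathrm{TV}\le CNh$. For $\sigma>0$, Pinsker's inequality gives $\mathrm{TV}^2\le CNh^{2s+1}/\sigma^2$. These yield the lower bounds $cN^{-s}$ and $c(\sigma^2/N)^{s/(2s+1)}$. It remains to construct an admissible $\lambda$ for which
$$\mathrm{TV}^2\le CN^{2a+1}h^{2s+1}. \tag{21}$$
This yields the bound $cN^{-s(2a+1)/(2s+1)}$, and the largest of the three bounds is of order $\rho_N(a,\sigma)$.

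*Marked inputs.* The law of $m_0(x_1)$, restricted to the event $x_1\in I_0$, has a density bounded below on the interval $m_0(I_0)$. It therefore dominates $q\varrho$, where $q\in(0,1)$ and $\varrho$ is a raised cosine probability density on that interval. Using auxiliary randomness, we can thus *mark* the inputs so that:

- the pairs (input, mark) are i.i.d., and each input is marked with probability $q$;
- given that $x_l$ is marked, it lies in $I_0$ and $m_0(x_l)$ has density $\varrho$.

Since $\sqrt\varrho$ has a square integrable derivative,
$$\int\big(\sqrt{\varrho(y+t)}-\sqrt{\varrho(y)}\big)^2dy\le Ct^2. \tag{22}$$

*The impulse response.* Fix a power of two $b$ with $4^{a/b}\sqrt{1-q}<1$. For each $j$ with $2^j\ge4b$, divide the lags $[2^j,2^{j+1})$ into $b$ equal *groups*. Each group consists of four segments of length $n_j=2^j/(4b)$. Fill it with $(\mathbf P,0,\mathbf Q,0)$, scaled to have Euclidean norm $c_12^{-ja}$. Here $\mathbf P,\mathbf Q$ are sequences of length $n_j$ whose aperiodic autocorrelations add up to zero at every nonzero shift.

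For $a\le1/2$ take $\mathbf P=\mathbf Q=(1,0,\dots,0)$. For $a>1/2$ take a Golay pair with entries $\pm1$, obtained from $\mathbf P=\mathbf Q=(1)$ by repeatedly passing to the concatenations $(\mathbf P,\mathbf Q)$ and $(\mathbf P,-\mathbf Q)$ [15]. Put $\lambda_0=1$, and let the remaining coefficients be zero.

In both cases $\tau(L)\le Cc_1L^{-a}$ and $\sum_{i\ge1}|\lambda_i|\le Cc_1$. For $a>1/2$ also $|\lambda_i|\le Cc_1i^{-a-1/2}$. Since $A>A'\ge1$, a small $c_1$ makes $\lambda$ admissible. This sequence does not depend on $N$.

Call a group *long* if $n_j\ge2N$, and number the long groups $r=1,2,\dots$ in order of increasing lag. Their norms satisfy
$$\beta_r\ge cN^{-a}2^{-ar/b}. \tag{23}$$
Each nonzero segment of a long group is separated from all other nonzero coefficients by at least $N$ zeros. Hence, in $(y_1,\dots,y_N)$, different long groups act on disjoint sets $\mathcal I_r$ of input indices. These inputs are unobserved, and no other nonzero coefficient acts on them.

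The contribution of group $r$ to the output vector is $\beta_r\Phi_r(m(x_l))_{l\in\mathcal I_r}$, with a deterministic matrix $\Phi_r$. The entries of $\Phi_r\Phi_r^\top$ are the normalized autocorrelations of the group at shifts less than $N$. At such shifts $\mathbf P$ and $\mathbf Q$ do not overlap, so $\Phi_r\Phi_r^\top=\mathrm{Id}$. Let $\Pi_r$ be the diagonal zero-one matrix indicating the marked inputs in $\mathcal I_r$.

*Hiding the perturbation.* Passing from $m_0$ to $m_1$ adds to the outputs the vector $d$ with entries $d_k=\sum_i\lambda_ig(x_{k-i})$. We express $d$ as the effect of small shifts of the marked values.

Let $d'$ be the part of $d$ due to the even long groups, and let $d''=d-d'$. By Minkowski's inequality, $E|d'|^2$ and $E|d''|^2$ are at most $CNh^{2s+1}$. The vector $d'$ is independent of the marks in the odd long groups, and $d''$ of those in the even ones.

Start with the remainder $Y=d'$ and go through the odd $r$ in increasing order. At group $r$ put $\mathbf t_r=\beta_r^{-1}\Phi_r^\top Y$, and replace $Y$ by
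$$Y-\beta_r\Phi_r\Pi_r\mathbf t_r=\Phi_r(\mathrm{Id}-\Pi_r)\Phi_r^\top Y.$$
This never increases $|Y|$. Since $\Pi_r$ is independent of the current $Y$, it multiplies $E|Y|^2$ by at most $1-q$. The remainder therefore tends to zero almost surely. Treat $d''$ in the same way, using the even $r$. We obtain $d=\sum_r\beta_r\Phi_r\Pi_r\mathbf t_r$ and, by (23) and the choice of $b$,
$$E\sum_r|\mathbf t_r|^2\le CNh^{2s+1}\sum_r\beta_r^{-2}(1-q)^{(r-2)/2}\le CN^{2a+1}h^{2s+1}. \tag{24}$$

Now condition on the noise, the marks, and all inputs other than the marked ones in $\bigcup_r\mathcal I_r$. These variables have the same law under both hypotheses and include $x_1,\dots,x_N$. They also determine $d$ and all $\mathbf t_r$, because $g$ vanishes at marked inputs.

The remaining values $m_0(x_l)$ are conditionally i.i.d. with density $\varrho$. Under $m_0$, the output vector is a fixed function of them. Under $m_1$, it is the same function of these values shifted by the corresponding entries of the $\mathbf t_r$. The squared total variation distance is at most the squared Hellinger distance, which is subadditive over independent coordinates. By (22), the conditional squared total variation distance is thus at most $C\sum_r|\mathbf t_r|^2$. Jensen's inequality and (24) give (21). ∎

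## REFERENCES

[1] P. Śliwiński and Z. Hasiewicz, "Computational algorithms for wavelet identification of nonlinearities in Hammerstein systems with random inputs," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[2] Z. Hasiewicz, M. Pawlak, and P. Śliwiński, "Non-parametric identification of non-linearities in block-oriented complex systems by orthogonal wavelets with compact support," *IEEE Transactions on Circuits and Systems I*, vol. 52, pp. 427–442, 2005.

[3] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge University Press, 2008.

[4] W. Greblicki and M. Pawlak, "Hammerstein system identification with the nearest neighbor algorithm," *IEEE Transactions on Information Theory*, vol. 63, 2017.

[5] O. B. Linton and E. Mammen, "Nonparametric transformation to white noise," *Journal of Econometrics*, vol. 142, pp. 241–264, 2008.

[6] M. Kohler and A. Krzyżak, "Optimal global rates of convergence for interpolation problems with random design," *Statistics and Probability Letters*, vol. 83, 2013.

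[7] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, and H. Walk, "Nonparametric estimation of a function from noiseless observations at random points," *Journal of Multivariate Analysis*, vol. 160, 2017.

[8] R. DeVore, R. D. Nowak, R. Parhi, G. Petrova, and J. W. Siegel, "Optimal recovery meets minimax estimation," arXiv:2502.17671, 2025.

[9] K. S. Narendra and P. G. Gallman, "An iterative method for the identification of nonlinear systems using a Hammerstein model," *IEEE Transactions on Automatic Control*, vol. 11, 1966.

[10] P. Netrapalli, P. Jain, and S. Sanghavi, "Phase retrieval using alternating minimization," arXiv:1306.0160, 2013.

[11] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constructive Approximation*, vol. 49, 2019; arXiv:1705.04567.

[12] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[13] B. K. Alpert, "A class of bases in $L^2$ for the sparse representation of integral operators," *SIAM Journal on Mathematical Analysis*, vol. 24, 1993.

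[14] J.-B. Monnier, "Classification via local multi-resolution projections," arXiv:1110.6427, 2011.

[15] M. J. E. Golay, "Complementary series," *IRE Transactions on Information Theory*, vol. 7, 1961.

[16] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Transactions on Information Theory*, vol. 57, 2011.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
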